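# Frame bounds and spectra of random Gabor frames with a prescribed frame set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the frame set $\Lambda$ shapes the spectrum of a Gabor system $(g,\Lambda)$ in $\mathbb C^M$ with a random window, when $\Lambda$ is an arbitrary set of $O(M)$ time-frequency shifts. For a Gaussian window, we show that the upper frame bound equals $(\theta(\Lambda)+o(1))\log M$, where $\theta(\Lambda)$ is the largest share of its energy that a short-time Fourier transform can place on $\Lambda$. For Gaussian and Steinhaus windows, we show that the spectrum follows the Marchenko–Pastur law if and only if $\Lambda$ obeys an uncertainty principle for the symplectic Fourier transform. A polylogarithmic rate in this principle makes both frame bounds converge to those of a frame with independent entries. In particular, we prove a conjecture of Salanevich and Strachan on random frame sets, with sharp constants.

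## 1 Introduction

A finite family of vectors that spans $\mathbb C^M$ is a *frame*. The extreme eigenvalues of its frame operator, called the *frame bounds*, control how much noise in the frame coefficients is amplified by reconstruction. For vectors with independent Gaussian entries, these bounds depend asymptotically only on the number of vectors per dimension.

Gabor frames behave differently. A Gabor system $(g,\Lambda)$ consists of the time-frequency shifts $\pi(\lambda)g$ of a single window $g$, with $\lambda$ in a *frame set* $\Lambda\subset\mathbb Z_M\times\mathbb Z_M$. A random window supplies only $M$ random variables, and frame sets of equal size can give very different frames.

In this paper, we ask *which property of $\Lambda$ is detected by the frame bounds and by the spectrum*. We consider arbitrary frame sets of bounded redundancy $\rho=|\Lambda|/M$. We find two uncertainty constants of $\Lambda$. One gives the leading term of the upper frame bound, and the other decides whether the spectrum is that of a frame with independent entries.

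### 1.1 Related work

Consider $\rho M$ vectors with independent Gaussian entries of variance $1/M$. The eigenvalues of their frame operator follow the Marchenko–Pastur law $\mathrm{MP}_\rho$ [12], which has mean and variance $\rho$. For $\rho>1$, the frame bounds converge to $(\sqrt\rho\mp1)^2$ [2]. Spectra of random subsets of deterministic frames are investigated in [11].

Pfander and Rauhut [13] showed that Gabor systems with a Steinhaus window are nearly orthonormal when $|\Lambda|\ll M/\log M$. Overcomplete systems were studied by Salanevich [14] and by Salanevich and Strachan [15]. They treat product sets $F\times\mathbb Z_M$, sets of size comparable to $M^2$, and random sets of size $M^{1+\eta}$. In [15, Section 6], it is conjectured that random sets of size $O(M)$ already give well-conditioned frames. Our starting point is their computation of the second moment of the frame operator $S$.

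**Proposition 1.1** ([15, Propositions 4.6 and 4.8]). *Let $\Lambda_k=\{\ell:(k,\ell)\in\Lambda\}$. Then $\mathbb E\operatorname{Tr}(S-\rho I)^2$ equals $|\Lambda|$ for a Gaussian window, and $|\Lambda|-\frac1M\sum_k|\Lambda_k|^2$ for a Steinhaus window.*

For a Gaussian window, the second moment therefore does not see the structure of $\Lambda$. Neither does the covariance parameter in the matrix concentration inequalities of [3], which equals $\sqrt\rho$ for every $\Lambda$. Tropp's inequalities [18] use a finer alignment parameter, close in spirit to the norms in Section 2, but always keep a power of $\log M$.

The closest analogue of our results concerns random Toeplitz matrices. Their limiting spectrum differs from that of matrices with independent entries [7], and Sen and Virág [16] expressed their top eigenvalue through an extremal problem for the sine kernel.

### 1.2 Main results

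For $\lambda=(k,\ell)$ and $\mu=(k',\ell')$, let $[\lambda,\mu]=e^{2\pi i(\ell k'-k\ell')/M}$. We define
$$
\theta(\Lambda)=\max_{\|x\|=\|y\|=1}\frac1M\sum_{\lambda\in\Lambda}|\langle x,\pi(\lambda)y\rangle|^2,
\qquad
\omega(\Lambda)=\|\Omega\|,\quad\text{where }\ \Omega=\frac1M\big([\mu,\lambda]\big)_{\lambda,\mu\in\Lambda}.
$$
The first constant measures how well a short-time Fourier transform can concentrate on $\Lambda$. The matrix $\Omega$ is the compression to $\Lambda$ of the unitary symplectic Fourier transform. Thus $\omega(\Lambda)$ is small when no function supported on $\Lambda$ has much of its transform on $\Lambda$. We always have $\theta\le\omega\le1$.

Our first result gives the leading term of the upper frame bound for every frame set of bounded redundancy.

**Theorem 1.2.** *Let $g$ be a Gaussian window. For all $r\ge1$ and $\varepsilon>0$,*
$$
\lim_{M\to\infty}\ \max_{|\Lambda|\le rM}\ \mathbb P\Big\{\big|B_{(g,\Lambda)}-\theta(\Lambda)\log M\big|>\varepsilon\log M\Big\}=0 .
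$$

In the next two theorems, $\Lambda$ depends on $M$, and $M\to\infty$ along any sequence.

**Theorem 1.3.** *Let $g$ be a Gaussian or Steinhaus window, and suppose that $|\Lambda|/M\to\rho_0\in(0,\infty)$. The empirical eigenvalue distribution of the frame operator converges weakly in probability to $\mathrm{MP}_{\rho_0}$ if and only if $\omega(\Lambda)\to0$.*

A quantitative form of this condition controls the extreme eigenvalues. Let $\mathrm{En}(\Lambda)$ be the number of solutions of $\lambda_1+\lambda_2=\lambda_3+\lambda_4$ in $\Lambda$.

**Theorem 1.4.** *There is an absolute constant $C$ with the following property. Let $g$ be a Gaussian or Steinhaus window, and let $|\Lambda|/M\to\rho_0>1$. If $\omega(\Lambda)\le(\log M)^{-C}$, or if $\mathrm{En}(\Lambda)=o(M^3/\log^4M)$, then in probability*
$$
A_{(g,\Lambda)}\to(\sqrt{\rho_0}-1)^2,\qquad B_{(g,\Lambda)}\to(\sqrt{\rho_0}+1)^2 .
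$$

The conjecture from [15] is a special case.

**Corollary 1.5.** *Let $\rho_0>1$. Suppose that each point belongs to $\Lambda$ with probability $\rho_0/M$, independently of the other points and of $g$. Then the conclusion of Theorem 1.4 holds.*

### 1.3 Notation

We write $\Gamma=\mathbb Z_M\times\mathbb Z_M$ and $g=\xi/\sqrt M$, where $\xi$ has independent entries. The window is *Gaussian* if $\xi_j\sim\mathcal{CN}(0,1)$, and *Steinhaus* if $\xi_j$ is uniform on the unit circle. The synthesis matrix $\Phi$ has columns $\pi(\lambda)g$, $\lambda\in\Lambda$. The frame operator $S=\Phi\Phi^*$ has extreme eigenvalues $A_{(g,\Lambda)}\le B_{(g,\Lambda)}$.

The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. Norms of functions on $\Gamma$ refer to counting measure. The matrix units are $E_{ij}=e_ie_j^*$, and a *state* is a positive semidefinite matrix of trace one.

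Section 2 contains the background, and Section 3 develops the moment estimates. Section 4 studies the structure of frame sets. We prove Theorems 1.3 and 1.4 in Section 5 and Theorem 1.2 in Section 6. Section 7 gives examples and open problems. Standard tools are collected in the Appendix.

## 2 Gabor frame background

### 2.1 Time-frequency shifts

For $\lambda=(k,\ell)$, let $(\pi(\lambda)x)(j)=e^{2\pi i\ell j/M}x(j-k)$. With $c(\lambda,\mu)=e^{-2\pi ik\ell'/M}$, we have
$$
\pi(\lambda)\pi(\mu)=c(\lambda,\mu)\pi(\lambda+\mu)=[\lambda,\mu]\pi(\mu)\pi(\lambda),\tag{1}
$$
$$
\operatorname{Tr}\pi(\lambda)^*\pi(\mu)=M\delta_{\lambda\mu},\qquad \frac1M\sum_{z\in\Gamma}\pi(z)Y\pi(z)^*=(\operatorname{Tr}Y)I.\tag{2}
$$
Let $\tau(\lambda)=\pi(\lambda)\otimes\pi(\lambda)^*$, and let $J(x\otimes y)=y\otimes x$. Then
$$
\tau(\lambda)\tau(\mu)=[\lambda,\mu]\tau(\lambda+\mu),\qquad J\tau(\lambda)J=\tau(\lambda)^*=\tau(-\lambda),\qquad \operatorname{Tr}\tau(\lambda)=M^2\delta_{\lambda0}.\tag{3}
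$$
In particular, the operators $\tau(\lambda)J$ are self-adjoint and orthogonal in the Hilbert–Schmidt inner product.

### 2.2 Operators attached to a frame set

Write $\Phi=\sum_j\xi_jX_j$, where $X_j:\mathbb C^\Lambda\to\mathbb C^M$ has columns $\pi(\lambda)e_j/\sqrt M$. By (2),
$$
\sum_jX_jX_j^*=\rho I,\qquad\sum_jX_j^*X_j=I.\tag{4}
$$
For $f:\Gamma\to\mathbb C$, let $\mathcal E_f(Y)=\frac1M\sum_\lambda f(\lambda)\pi(\lambda)Y\pi(\lambda)^*$, and put
$$
P_f=\sum_{i,j}\mathcal E_f(E_{ij})\otimes E_{ji}=\frac1M\sum_\lambda f(\lambda)\tau(\lambda)J,
\qquad
Q_f=\sum_{i,j}\mathcal E_f(E_{ij})\otimes E_{ij}=\sum_\lambda f(\lambda)v_\lambda v_\lambda^* .
$$
Here the vectors $v_\lambda=M^{-1/2}\sum_j\pi(\lambda)e_j\otimes e_j$ form an orthonormal basis. On product vectors,
$$
\langle P_f(x\otimes y),x\otimes y\rangle=\langle Q_f(x\otimes\bar y),x\otimes\bar y\rangle=\frac1M\sum_\lambda f(\lambda)|\langle x,\pi(\lambda)y\rangle|^2.\tag{5}
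$$
For real $f$, let $\theta(f)$ be the maximum of (5) over unit vectors. For $f=\mathbf 1_\Lambda$, we write $P$ and $Q$. In this case $\mathcal E_f(E_{ij})=X_iX_j^*$. We also put
$$
R=\sum_{i,j}X_i^*X_j\otimes E_{ji},\qquad\kappa=\|P\|\le\rho,\qquad\gamma=\max(\kappa,\omega).
$$

**Lemma 2.1.** *We have $\|P_f\|_{\rm HS}=\|f\|_2$ and $\|P_f\|\le\sqrt{2/M}\,\|f\|_2$. If $|f|\le\mathbf 1_A$, then $\|P_f\|^4\le2\,\mathrm{En}(A)/M^3$.*

*Proof.* The first claim follows from (3). Each eigenspace of $P_fP_f^*$ is invariant under $\pi(1,0)^{\otimes2}$ and $\pi(0,1)^{\otimes2}$, which commute up to the factor $e^{4\pi i/M}$. Taking determinants shows that its dimension is at least $M/2$. Hence $\|P_f\|^{2m}\le\frac2M\operatorname{Tr}(P_fP_f^*)^m$. We apply this with $m=1$ and $m=2$. In the second case, (3) gives $\operatorname{Tr}(P_fP_f^*)^2\le\mathrm{En}(A)/M^2$. ∎

**Lemma 2.2.** *We have $\|R\|=\omega$, $\ \theta(\Lambda)\le\min(\kappa,\omega)$, and $\gamma^4\le2\,\mathrm{En}(\Lambda)/M^3$.*

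*Proof.* By (1), the $(\lambda,\mu)$ block of $R$ is
$$
\tfrac1M(\pi(\lambda)^*\pi(\mu))^T=\tfrac1M[\mu,\lambda]\,\overline{\pi(\lambda)}\,\pi(\mu)^T .
$$
So $R$ is unitarily equivalent to $\Omega\otimes I$. Since $\langle R(u\otimes\bar y),u\otimes\bar y\rangle=\|\sum_jy_jX_ju\|^2$, we get $\theta\le\omega$. By (5), $\theta\le\kappa$.

Let $n(h)$ count the pairs in $\Lambda$ with difference $h$. The symplectic Fourier transform is unitary, so
$$
\omega^4\le\operatorname{Tr}\Omega^4=M^{-4}\sum_{h,h'}n(h)n(h')[h,h']\le M^{-3}\|n\|_2^2=M^{-3}\mathrm{En}(\Lambda).
$$
The bound for $\kappa$ is contained in Lemma 2.1. ∎

## 3 Estimating frame bounds: general case

We regard $\Phi$ as a multiplication operator on vector-valued polynomials in $\xi,\bar\xi$, and split it into a part that raises the degree and a part that lowers it. The corresponding splitting on the free Fock space is classical, see [9].

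For one Gaussian variable, let $h_{k,l}$ be the orthonormal complex Hermite polynomials, of degree $k+l$. Put
$$
a\,h_{k,l}=\sqrt{k+1}\,h_{k+1,l},\qquad b\,h_{k,l}=\sqrt{l+1}\,h_{k,l+1}.
$$
For one Steinhaus variable $\zeta$, use the basis $\zeta^n$, of degree $|n|$. Put $a\zeta^n=\mathbf 1_{n\ge0}\zeta^{n+1}$ and $b\zeta^n=\mathbf 1_{n\le0}\zeta^{n-1}$.

In both cases, multiplication by the variable equals $a+b^*$. If $d$ is the degree operator, then
$$
aa^*\le d,\qquad 0\le I-(a^*a-aa^*)\le d,\tag{6}
$$
and the same holds for $b$. In the Gaussian case, $a^*a-aa^*=b^*b-bb^*=I$.

Let $a_j,b_j$ act on the variable $\xi_j$, and define
$$
G_a=\sum_ja_j\otimes X_j,\qquad G_b=\sum_jb_j\otimes X_j^*.
$$
Both operators raise the total degree by one. Moreover, $\Phi=G_a+G_b^*$ and $\Phi^*=G_b+G_a^*$.

**Lemma 3.1.** *On polynomials of degree at most $k$,*
$$
\|G_b^*G_b-\rho I\|\le2k\kappa,\qquad\|G_a^*G_a-I\|\le2k\omega .
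$$

*Proof.* Let $n_i=I-(b_i^*b_i-b_ib_i^*)$. Operators on different variables commute, so (4) gives
$$
G_b^*G_b-\rho I=\sum_{i,j}b_jb_i^*\otimes X_iX_j^*-\sum_in_i\otimes X_iX_i^*.\tag{7}
$$
The quadratic form of the first sum at $\psi$ equals that of $I\otimes P$ at $\sum_i(b_i^*\psi)\otimes e_i$. By (6), this vector has squared norm at most $k\|\psi\|^2$. The second sum lies between $0$ and $k\kappa I$, since $X_iX_i^*$ is a diagonal block of $P$. The proof for $G_a$ is the same, with $R$ in place of $P$. ∎

**Proposition 3.2.** *Let $M\ge3$, $\rho\ge1$, and $u=\sqrt{\gamma\log M}\le1/12$. For a Gaussian or Steinhaus window, with probability at least $1-1/M$,*
$$
(\sqrt\rho-1)^2-160\sqrt\rho\,u\le A_{(g,\Lambda)}\le B_{(g,\Lambda)}\le(\sqrt\rho+1)^2+160\sqrt\rho\,u .
$$

*Proof.* Let $m=\lceil2\log M/u\rceil$ and $\delta=4m\gamma\le12u\le1$. For a unit vector $\psi$ of degree at most $2m$, Lemma 3.1 gives
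$$
\big|\|G_b\psi\|-\sqrt\rho\big|\le\delta,\qquad\|G_a^*\psi\|\le1+\delta .
$$
Hence $\big|\|\Phi^*\psi\|-\sqrt\rho\big|\le1+2\delta$. It follows that the compression of $S-(\rho+1)I$ to degree at most $2m$ has norm at most $2\sqrt\rho(1+6\delta)$.

Applying $S$ up to $m$ times to a constant vector does not leave this space. Therefore
$$
\mathbb E\operatorname{Tr}\big(S-(\rho+1)I\big)^{2m}\le M\big(2\sqrt\rho(1+6\delta)\big)^{2m}.
$$
By Markov's inequality, outside an event of probability at most $M(1+u)^{-2m}\le1/M$,
$$
\|S-(\rho+1)I\|\le2\sqrt\rho(1+72u)(1+u)\le2\sqrt\rho(1+80u).\qquad∎
$$

## 4 The structure of frame sets

We now compare $\kappa$ with $\theta$. Let $\mathcal W$ be the class of functions $W(\lambda)=\operatorname{Tr}(Y\tau(\lambda))$ with $\|Y\|_{\rm tr}\le1$. These functions are bounded by one.

### 4.1 An inverse theorem

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $W\in\mathcal W$ and $0<\delta\le1/2$. If $|W|\ge\delta$ on a set $A$ with $|A|\ge\delta M$, then $\theta(A)\ge\delta^{C_0}$.*

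*Proof.* Choose a unimodular function $f$ on $A$ with $fW=|W|$. Then $\delta|A|\le\|\sum_Af(\lambda)\tau(\lambda)\|$, and Lemma 2.1 gives
$$
\mathrm{En}(A)\ge\delta^4|A|^4/(2M)\ge\delta^6|A|^3 .
$$
By Lemma A.1, there is $A'\subset A$ with $|A'|\ge\delta^{C_1}|A|$ and $|A'-A'-A'|\le\delta^{-C_1}|A'|$, where $C_1$ is absolute. Some value $z$ of $\mu-2\lambda$ is then taken by at least $\delta^{C_1}|A'|$ pairs in $A'\times A'$. So the set
$$
D=\{\lambda\in A:\ z+2\lambda\in A\}
$$
has at least $\delta^{2C_1+1}M$ elements.

Let $\sigma_1(\lambda)=\tau(\lambda)\otimes\tau(\lambda)$ and $\sigma_2(\lambda)=c(\lambda,\lambda)^2\pi(2\lambda)$. By (1) and (3), both satisfy
$$
\sigma_i(\lambda)\sigma_i(\mu)=[\lambda,\mu]^2\sigma_i(\lambda+\mu).
$$
Consider the direct sums, over all characters $\chi$ of $\Gamma$,
$$
Y_i=\bigoplus_\chi\ \sum_{\lambda\in D}\chi(\lambda)f(\lambda)^2\sigma_i(\lambda).
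$$
In the normalized trace of $(Y_i^*Y_i)^m$, only tuples with alternating sum zero survive the average over $\chi$. For such a tuple, the operator product is a scalar that does not depend on $i$. All these traces therefore agree, and so $\|Y_1\|=\|Y_2\|$.

Since $W(\lambda)^2=\operatorname{Tr}((Y\otimes Y)\sigma_1(\lambda))$, we have $\|Y_1\|\ge\delta^2|D|$. Hence there are unit vectors $x,y$ with
$$
\sum_{\lambda\in D}|\langle x,\pi(2\lambda)y\rangle|\ge\delta^2|D|.
$$
The map $\lambda\mapsto z+2\lambda$ sends $D$ into $A$ and is at most four-to-one. Testing $\theta(A)$ on $\pi(z)x$ and $y$, and using the Cauchy–Schwarz inequality, we get $\theta(A)\ge\delta^4|D|/(4M)$. ∎

**Corollary 4.2.** *If $r\ge1$ and $|\Lambda|\le rM$, then $\kappa\le2r\,\theta(\Lambda)^{1/C_0}\le2r\,\omega^{1/C_0}$.*

*Proof.* There is $W\in\mathcal W$ with $\sum_\Lambda|W|\ge\kappa M$. With $\delta=\kappa/(2r)$, we have $|W|\ge\delta$ on at least $\kappa M/2\ge\delta M$ points of $\Lambda$. Apply Lemma 4.1. ∎

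### 4.2 Approximation by spectrograms

Let $\mathcal C$ be the convex hull of the functions
$$
\Psi(\lambda)=\langle\pi(\lambda)y,x\rangle\overline{\langle\pi(\lambda)y',x'\rangle},\tag{8}
$$
where all four vectors have norm at most one. This class is absolutely convex. When $x=x'$ and $y=y'$, we call $\Psi$ a *spectrogram*.

**Lemma 4.3.** *If $W\in\mathcal W$ and $\Psi\in\mathcal C$ is real, then $W\Psi^{2j}\in\mathcal C$ for all $j\ge1$.*

*Proof.* The function (8) equals $\langle\tau(\lambda)(y\otimes x'),x\otimes y'\rangle$, so $\mathcal C\subset\mathcal W$. Replacing $x,y$ by $\pi(z)x,\pi(z)y$ multiplies it by $[\lambda,z]$. Hence $\mathcal C$ is invariant under multiplication by characters.

By (3), $\tau\otimes\bar\tau$ is an ordinary representation of $\Gamma$. Diagonalizing it shows that $W_1\overline{W_2}$ is an absolutely convex combination of characters whenever $W_1,W_2\in\mathcal W$. So multiplication by $W\Psi$ and by $\Psi^2$ preserves $\mathcal C$. Apply these multiplications to $\Psi$. ∎

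Such closure properties are a familiar route to decomposition theorems in additive combinatorics [8].

**Proposition 4.4.** *For $r\ge1$ and $0<\varepsilon<1$, there is $L=L(r,\varepsilon)$ such that every $\Lambda$ with $|\Lambda|\le rM$ admits a decomposition $\mathbf 1_\Lambda=f_1+f_2$ into real functions with*
$$
f_1\in L\mathcal C,\qquad\|P_{f_2}\|\le\varepsilon,\qquad\|f_2\|_2^2\le4rM .
$$

*Proof.* We first remove the small eigenvalues of $P$. Let $n=\lceil4r^2/\varepsilon^2\rceil$ and $Y=P-P(I-P^2/r^2)^n$. Since $\|P\|\le r$ and $\|P\|_{\rm HS}^2\le rM$, the spectral theorem gives
$$
\|P-Y\|\le\frac r{\sqrt n}\le\frac\varepsilon2,\qquad\|P-Y\|_{\rm HS}^2\le rM,\qquad\|Y\|_{\rm tr}\le\frac n{r^2}\operatorname{Tr}|P|^3\le nM .
$$
By (3), a product of an odd number of operators $\tau(\lambda)J$ is a unimodular multiple of one of them. Expanding $Y$ therefore gives $Y=P_h$ with $\|h\|_1\le L_0M$, where $L_0=2^nr$. Moreover, $h(\lambda)=\frac1M\operatorname{Tr}(Y\tau(\lambda)J)$. So $h$ is real, and $W=h/n$ belongs to $\mathcal W$.

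Next we cover the large values of $W$ by spectrograms. Fix $0<\delta\le1/2$, and put $\eta=\delta^{C_0+1}/(2L_0)$. Start with $A=\{|W|\ge\delta\}$, which has at most $L_0M/\delta$ points. As long as $|A|\ge\delta M$, Lemma 4.1 provides a spectrogram $\Psi_s$ with $\sum_A\Psi_s\ge\delta^{C_0}M$. Then $\Psi_s\ge\eta$ on at least $\delta^{C_0}M/2$ points of $A$, and we remove these points.

The process stops after at most $1/\eta$ steps. So $\Psi=\eta\sum_s\Psi_s$ lies in $\mathcal C$, takes values in $[0,1]$, and is at least $\eta^2$ on all removed points.

For an integer $n'$, let $f_1=h-h(1-\Psi^2)^{n'}$. By Lemma 4.3, $f_1\in n2^{n'}\mathcal C$. Summing separately over the points with $|W|<\delta$, the points left in $A$, and the removed points, we get
$$
\|h-f_1\|_2^2\le n^2M\big(\delta L_0+\delta+L_0(1-\eta^4)^{2n'}\big).
$$
Choose $\delta$ and then $n'$, in terms of $r$ and $\varepsilon$, so that this is at most $\varepsilon^2M/8$. By Lemma 2.1, $f_2=(\mathbf 1_\Lambda-h)+(h-f_1)$ has the required properties. ∎

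## 5 The Marchenko–Pastur law

Let $s_m=\frac1M\mathbb E\operatorname{Tr}S^m$, and let $\mathfrak m_m(\rho)$ be the $m$-th moment of $\mathrm{MP}_\rho$. The next lemma continues Proposition 1.1 to the first moments that depend on the structure of $\Lambda$.

**Lemma 5.1.** *For a Gaussian window,*
$$
s_3=\mathfrak m_3(\rho)+\operatorname{Tr}\Omega^3,\qquad
s_4=\mathfrak m_4(\rho)+4(1+\rho)\operatorname{Tr}\Omega^3+\operatorname{Tr}\Omega^4+\tfrac1M\operatorname{Tr}P^4 .
$$

*Proof.* Put $D_i=\pi(\lambda_i)^*\pi(\lambda_{i+1})$, with indices modulo $m$. By Wick's formula, $s_m$ is the sum over all permutations $\alpha$ of $\{1,\dots,m\}$ of
$$
t(\alpha)=M^{-m-1}\sum_{\lambda_1,\dots,\lambda_m\in\Lambda}\ \prod_{\text{cycles of }\alpha}\operatorname{Tr}\big(D_iD_{\alpha(i)}D_{\alpha^2(i)}\cdots\big).
$$
We use three rules.

- A fixed point $i$ forces $\lambda_i=\lambda_{i+1}$, and deleting it does not change $t$.
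- If $\alpha(i)=i+1$, then $\lambda_{i+1}$ cancels from $D_iD_{i+1}$. Merging $i$ and $i+1$ extracts a factor $\rho$.
- Since $D_i=[\lambda_{i+1},\lambda_i]\pi(\lambda_{i+1})\pi(\lambda_i)^*$, the reversed cycle $\alpha(i)=i-1$ has $t(\alpha)=\operatorname{Tr}\Omega^m$.

By the first two rules, a noncrossing permutation with $j$ cycles contributes $\rho^{m+1-j}$. These terms add up to $\mathfrak m_m(\rho)$. For $m=3$, only the reversed cycle remains.

For $m=4$, ten permutations remain. Four reduce to the reversed $3$-cycle by the first rule, and four by the second. One is the reversed $4$-cycle. The last is $(13)(24)$, for which
$$
\operatorname{Tr}(D_1D_3)\operatorname{Tr}(D_2D_4)=\operatorname{Tr}\big(\tau(\lambda_1)^*\tau(\lambda_2)\tau(\lambda_3)^*\tau(\lambda_4)\big).
$$
It contributes $\frac1M\operatorname{Tr}P^4$. ∎

*Proof of Theorem 1.3.* By Lemma A.2(i), it suffices to consider the expected eigenvalue distribution. Expand
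$$
S^m=\big((G_a+G_b^*)(G_b+G_a^*)\big)^m
$$
and take its matrix elements between constant vectors. Only words along which the degree follows a Dyck path of length $2m$ contribute. By Lemma 3.1, $s_m$ is bounded in terms of $m$ and $\rho$. So weak convergence implies convergence of all moments.

Suppose that $\omega\to0$. Then $\gamma\to0$ by Corollary 4.2. A peak of a Dyck path is a factor $G_b^*G_b$ if its up-step occurs at an odd time, and a factor $G_a^*G_a$ otherwise. By Lemma 3.1, we may replace these factors by $\rho I$ and $I$, one at a time, with error $o(1)$. A path with $j$ up-steps at odd times thus contributes $\rho^j+o(1)$. The sum of these weights is $\mathfrak m_m(\rho)$ [1, Exercise 2.1.18]. Since $\mathrm{MP}_{\rho_0}$ has compact support, convergence follows.

Conversely, suppose that the limit is $\mathrm{MP}_{\rho_0}$. For a Gaussian window, Lemma 5.1 gives first $\operatorname{Tr}\Omega^3\to0$ and then $\operatorname{Tr}\Omega^4\to0$. Hence $\omega\to0$.

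For a Steinhaus window, Proposition 1.1 gives $M^{-2}\sum_k|\Lambda_k|^2\to0$. So $\|X_j\|^2=\max_k|\Lambda_k|/M\to0$. By Lemma A.2(ii), the Gaussian window has the same limit, and again $\omega\to0$. ∎

*Proof of Theorem 1.4.* Take $C=2C_0$. By Corollary 4.2 and Lemma 2.2, either assumption implies $\gamma\log M\to0$. Proposition 3.2 confines the spectrum to a shrinking neighborhood of the support of $\mathrm{MP}_{\rho_0}$. Theorem 1.3 provides eigenvalues near both endpoints. ∎

*Proof of Corollary 1.5.* The equation $\lambda_1+\lambda_2=\lambda_3+\lambda_4$ has $M^6$ solutions in $\Gamma$. Of these, $O(M^4)$ have a repeated entry, and $M^2$ have all entries equal. Hence $\mathbb E\,\mathrm{En}(\Lambda)=O(M^2)$. Also $|\Lambda|/M\to\rho_0$ in probability. Apply Theorem 1.4 conditionally on $\Lambda$. ∎

## 6 The upper frame bound for a general frame set

Lemma 3.1 involves the operator norms $\kappa$ and $\omega$. To prove Theorem 1.2, we show that in high degree both can be replaced by $\theta$, which is a maximum over product vectors only.

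### 6.1 Reduction to product vectors

For an operator $Z$ on $\mathbb C^M\otimes\mathbb C^M$, let $Z^{(t)}$ denote its action on the factors $0$ and $t$ of $\mathbb C^M\otimes(\mathbb C^M)^{\otimes k}$.

The next proof measures these factors in turn and conditions on the outcomes, as in the quantum de Finetti theorems of [5, 6]. We track the Hilbert–Schmidt norm instead of the entropy, so the error does not depend on $M$.

**Lemma 6.1.** *If $f\in L\mathcal C$ is real and $Z\in\{P_f,Q_f\}$, then*
$$
\sum_{t=1}^kZ^{(t)}\le\big(k\theta(f)+2L\sqrt k\big)I .
$$

*Proof.* For $\Psi$ as in (8), put $U=x'x^*$ and $V=yy'^*$. Write $U_z=\pi(z)U\pi(z)^*$, and define $V_z$ likewise. Then
$$
\mathcal E_\Psi(Y)=\frac1M\sum_z\operatorname{Tr}(V_zY)\,U_z .
$$
Indeed, by (1) and (2), both sides map $\pi(\nu)$ to $\operatorname{Tr}(V\pi(\nu))\operatorname{Tr}(U\pi(\nu)^*)\,\pi(\nu)$. This identity is the associativity of Werner's operator convolutions [20]. It gives
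$$
P_\Psi=\frac1M\sum_zU_z\otimes V_z,\qquad Q_\Psi=\frac1M\sum_zU_z\otimes V_z^T .
$$
The matrix $V$ is a linear combination of four states, with coefficients of total modulus at most two. By (2), the translates of each state sum to $MI$. Taking convex combinations, we obtain a finite representation
$$
Z=\sum_pT_p\otimes N_p,\qquad N_p\ge0,\quad\sum_pN_p=I,\quad\|T_p\|_{\rm HS}\le2L,
$$
where we add a term with $T_p=0$ if necessary.

Fix a unit vector $\psi$. Draw random indices $p_1,\dots,p_k$ with probabilities $\langle(I\otimes N_{p_1}\otimes\dots\otimes N_{p_k})\psi,\psi\rangle$. Consider
$$
\psi\psi^*\,(I\otimes N_{p_1}\otimes\dots\otimes N_{p_t}\otimes I\otimes\dots\otimes I).
$$
Let $\varrho_t$ and $\varsigma_t$ be its normalized partial traces onto the factors $0$ and $t+1$, respectively. These are states. The conditional probability that $p_{t+1}=p$ is $\operatorname{Tr}(N_p\varsigma_t)$, and $(\varrho_t)$ is a martingale. Its increments are orthogonal, so
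$$
\sum_{t=1}^k\mathbb E\|\varrho_t-\varrho_{t-1}\|_{\rm HS}^2\le\mathbb E\|\varrho_k\|_{\rm HS}^2\le1 .
$$
By construction, $\langle Z^{(t)}\psi,\psi\rangle=\mathbb E\operatorname{Tr}(T_{p_t}\varrho_t)$. By (5),
$$
\mathbb E\operatorname{Tr}(T_{p_t}\varrho_{t-1})=\mathbb E\operatorname{Tr}\big(Z(\varrho_{t-1}\otimes\varsigma_{t-1})\big)\le\theta(f).
$$
These two expectations differ by at most $2L\,\mathbb E\|\varrho_t-\varrho_{t-1}\|_{\rm HS}$. Summing over $t$ and using the Cauchy–Schwarz inequality proves the lemma. ∎

The norm $\|Q_f\|=\|f\|_\infty$ need not be small when $\|P_f\|$ is. Products over three different factors are small, however.

**Lemma 6.2.** *For every $f$, we have $\|Q_f^{(1)}Q_f^{(2)}Q_f^{(3)}\|\le\|f\|_2^2\,\|P_f\|/M$.*

*Proof.* Use the basis $(v_\nu)$ on the factors $0,3$ of the domain, and the basis $(v_\lambda)$ on the factors $0,1$ of the range. Since $v_\mu^*(x\otimes y)=M^{-1/2}y^T\pi(\mu)^*x$, the $(\lambda,\nu)$ block of the product is
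$$
\frac{f(\lambda)f(\nu)}{M^2}\sum_\mu f(\mu)\,\big(\pi(\lambda)^*\pi(\mu)\big)^T\otimes\big(\pi(\mu)^*\pi(\nu)\big)^T .
$$
It maps the factors $1,2$ to the factors $2,3$. Up to transposition and unitary factors, the sum over $\mu$ is $\sum_\mu f(\mu)\tau(\mu)$. So the block has norm $|f(\lambda)||f(\nu)|\,\|P_f\|/M$, and the claim follows. ∎

**Proposition 6.3.** *For $r\ge1$ and $\varepsilon>0$, there is $K=K(r,\varepsilon)$ such that, whenever $|\Lambda|\le rM$, $\ Z\in\{P,Q\}$ and $k\ge0$,*
$$
\sum_{t=1}^kZ^{(t)}\le\big((\theta(\Lambda)+\varepsilon)k+K\big)I .
$$

*Proof.* Apply Proposition 4.4 with a small parameter $\varepsilon_1$. By (5), $\theta(f_1)\le\theta(\Lambda)+\varepsilon_1$. By Lemma 6.1, $f_1$ contributes at most $(\theta(\Lambda)+\varepsilon_1)k+2L\sqrt k$.

For $Z=P$, the function $f_2$ contributes at most $\varepsilon_1k$. For $Z=Q$, we expand a cube. At most $3k^2$ terms have a repeated index, and $\|f_2\|_\infty\le L+1$. So Lemma 6.2 gives
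$$
\Big\|\sum_tQ_{f_2}^{(t)}\Big\|^3\le4r\varepsilon_1k^3+3(L+1)^3k^2 .
$$
Choose $\varepsilon_1$ with $2\varepsilon_1+(4r\varepsilon_1)^{1/3}\le\varepsilon/2$. The remaining terms are $O((L+1)k^{2/3})$, which is at most $\varepsilon k/2+K$ for a suitable $K$. ∎

### 6.2 Proof of Theorem 1.2

Write $\theta=\theta(\Lambda)$, and let $0<\varepsilon<1$.

*Upper bound.* We compare the moments of $S$ with those of a single Gaussian variable. Moment comparisons with smaller Gaussian models also appear in [4, 10].

Consider the products of Hermite polynomials whose first indices sum to $k$ and whose second indices sum to $l$. Their span is canonically $\mathrm{Sym}^k(\mathbb C^M)\otimes\mathrm{Sym}^l(\mathbb C^M)$. On it, $a_ia_j^*$ acts as the sum of $E_{ij}$ over the first $k$ tensor factors, and $b_ib_j^*$ acts likewise on the last $l$. By (7) and the definition of $Q$, in bidegree $(k,l)$ we have
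$$
G_b^*G_b=\rho I+\sum_{t=1}^lP^{(t)},\qquad G_aG_a^*=\sum_{t=1}^kQ^{(t)} .
$$
Let $\beta=\theta+\varepsilon$ and $n=\lceil(r+K)/\varepsilon\rceil$. Proposition 6.3 shows that the restrictions of $G_a$ and $G_b$ to bidegree $(k,l)$ satisfy
$$
\|G_a\|\le\sqrt{\beta(k+n+1)},\qquad\|G_b\|\le\sqrt{\beta(l+n+1)} .
$$
Up to the factor $\sqrt\beta$, these are the weights of the one-variable operators $a$ and $b$ at $h_{k+n,l+n}$.

Expand $S^m$ as in Section 5, and bound each word by the product of the norms of its letters. Compare this with the expansion of $\big((a+b^*)(b+a^*)\big)^m$ at $h_{n,n}$, all of whose terms are nonnegative. With $\zeta\sim\mathcal{CN}(0,1)$, we obtain
$$
\mathbb E\operatorname{Tr}S^m\le M\beta^m\,\mathbb E\big(|\zeta|^{2m}|h_{n,n}(\zeta)|^2\big).
$$
Since $\beta/(\beta+\varepsilon)\le2/(2+\varepsilon)<1$, summing the exponential series gives
$$
\mathbb E\operatorname{Tr}\exp\big(S/(\theta+2\varepsilon)\big)\le K'M,\qquad K'=K'(r,\varepsilon).
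$$
By Markov's inequality,
$$
\mathbb P\{B_{(g,\Lambda)}>(\theta+3\varepsilon)\log M\}\le K'M^{-\varepsilon/3}.
$$

*Lower bound.* Let $x,y$ attain the maximum defining $\theta$. Then $y$ is a top eigenvector of
$$
T=\frac1M\sum_{\lambda\in\Lambda}\pi(\lambda)^*xx^*\pi(\lambda),
$$
so $T\ge\theta yy^*$. For every $z\in\Gamma$, relation (1) gives
$$
B_{(g,\Lambda)}\ge\langle S\pi(z)x,\pi(z)x\rangle=\langle T\pi(z)^*\xi,\pi(z)^*\xi\rangle\ge\theta\,|\langle\xi,\pi(z)y\rangle|^2 .
$$
Put $\eta=1/\log M$. By (2), at most $M/\eta^2$ points $z$ satisfy $|\langle y,\pi(z)y\rangle|>\eta$. We can therefore select greedily at least $\eta^2M$ vectors $\pi(z)y$ with pairwise inner products at most $\eta$ in modulus. By Lemma A.3, with probability tending to one uniformly in $\Lambda$,
$$
B_{(g,\Lambda)}\ge(1-o(1))\,\theta\log M.\tag{9}
$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 7 Examples and further discussion

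In the following examples, the window is Gaussian and the redundancy is bounded.

**Example 7.1 (Subgroups).** Let $\Lambda$ be a subgroup, and let $\Lambda^\circ=\{\mu:[\lambda,\mu]=1\text{ for all }\lambda\in\Lambda\}$. Then
$$
\theta=\kappa=\omega=\frac{\sqrt{|\Lambda|\,|\Lambda\cap\Lambda^\circ|}}M .
$$
The upper bounds follow by squaring $P$ and $\Omega$ and summing characters. For the lower bound, take $x=y$ to be a joint eigenvector of a maximal subgroup of commuting shifts in $\Lambda$. Such a subgroup has order $\sqrt{|\Lambda||\Lambda\cap\Lambda^\circ|}$.

For a separable lattice of redundancy $p/q$ in lowest terms, this gives $\theta=1/q$. Suppose that $p/q\to\rho_0>1$. The spectrum is then Marchenko–Pastur exactly when $q\to\infty$. The frame bounds converge to the edges of this law when $q/\log M\to\infty$, whereas (9) gives $B_{(g,\Lambda)}\to\infty$ when $q/\log M\to0$. So the scale $1/\log M$ in Proposition 3.2 is optimal. Subgroups have maximal additive energy, so $\mathrm{En}(\Lambda)$ cannot replace $\omega$ in Theorem 1.3.

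**Example 7.2 (The two constants differ).** Let $M=n(n+1)$, $H=(n\mathbb Z_M)^2$, and $\Lambda=H\cup H^\circ$. Then $\rho\to2$ and $H\cap H^\circ=\{0\}$. By Example 7.1, $\theta(\Lambda)\le(2n+1)/M$. However, the block of $\Omega$ indexed by $H\times H^\circ$ is constant and has norm one. Thus $B_{(g,\Lambda)}=o(\log M)$, but the spectrum is not Marchenko–Pastur.

**Example 7.3 (Half-lines).** The sets $F\times\{0,\dots,\lfloor M/2\rfloor\}$ serve as worst-case candidates in the experiments of [15]. Coordinate vectors $x,y$ show that $\theta\ge1/2$. Their upper frame bound is therefore at least $(\frac12-o(1))\log M$. By Theorem 1.2, this is within a factor two of the worst case.

Several questions remain open. Theorem 1.2 does not determine the order of $B_{(g,\Lambda)}$ when $\theta\to0$, and it would be interesting to know whether this order is always $1+\theta\log M$. For Steinhaus windows, the constant in Theorem 1.2 must be modified, since $F\times\mathbb Z_M$ has $\theta=1$ but gives a tight frame [15]. Finally, we do not know whether a window adapted to $\Lambda$ can remove the logarithm for every frame set of sufficiently large constant redundancy.

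## Appendix: Tools from additive combinatorics and probability

The first lemma combines the Balog–Szemerédi–Gowers theorem with the Plünnecke–Ruzsa inequality [17, Sections 2.5 and 6.5].

**Lemma A.1.** *Let $A$ be a finite subset of an abelian group with $\mathrm{En}(A)\ge|A|^3/K$, where $K\ge2$. Then there is $A'\subset A$ with $|A'|\ge K^{-C}|A|$ and $|A'-A'-A'|\le K^C|A'|$, for an absolute constant $C$.*

The next lemma records the usual concentration and Lindeberg replacement arguments.

**Lemma A.2.** *Suppose that $|\Lambda|/M\to\rho_0\in(0,\infty)$.*

*(i) For either window, the eigenvalue distribution of $S$ converges weakly in probability to a deterministic law if and only if its expectation converges to that law.*

*(ii) If $\max_j\|X_j\|\to0$ and the expected distribution converges for one of the two windows, then it has the same limit for the other.*

*Proof.* Let $H=\begin{pmatrix}0&\Phi\\\Phi^*&0\end{pmatrix}$. For a fixed nonreal $z$, put $s(\xi)=\frac1M\operatorname{Tr}(H-z)^{-1}$. It suffices to consider these Stieltjes transforms.

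Since $\|\sum_j\xi_jX_j\|_{\rm HS}=\sqrt\rho\,\|\xi\|$, the function $s$ is Lipschitz with constant $O_z(M^{-1/2})$. The Poincaré inequality, for the Gaussian measure or for a product of circles, gives variance $O_z(1/M)$. This proves (i).

The third derivatives of $s$ in the real and imaginary parts of $\xi_j$ are
$$
O_z\big(\|X_j\|_{\rm HS}^2\|X_j\|/M\big)=O_z\big(\|X_j\|/M\big).
$$
Gaussian and Steinhaus variables have the same moments up to order two. By Taylor's formula, exchanging the $M$ variables one at a time changes $\mathbb Es$ by $O_z(\max_j\|X_j\|)$. This proves (ii). ∎

**Lemma A.3.** *Let $y_1,\dots,y_n$ be unit vectors with $|\langle y_i,y_j\rangle|\le\eta$ for $i\ne j$, and let $\xi$ be a standard complex Gaussian vector. As $n\to\infty$ and $\eta\to0$, we have $\max_i|\langle\xi,y_i\rangle|^2\ge(1-o(1))\log n$ with probability tending to one.*

*Proof.* The differences of the variables $\operatorname{Re}\langle\xi,y_i\rangle$ have variance at least $1-\eta$. By the Sudakov–Fernique inequality [19, Section 7.2], their expected maximum is at least that of $n$ independent $\mathcal N(0,\frac{1-\eta}2)$ variables, which is $(1-o(1))\sqrt{\log n}$. The maximum is a $1$-Lipschitz function of $\xi$, so it has bounded variance. ∎
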